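# How Many Coordinate-Wise Minimizers? A Square-Root Threshold in Nonconvex Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we count the sparse solutions of the optimality system behind primal dual active set methods for nonconvex penalized least squares. We take noise-free data from a $T$-sparse signal with Gaussian amplitudes. For SCAD and MCP, restricted isometry is known to give uniqueness. The $\ell^0$, bridge and capped-$\ell^1$ penalties, whose thresholding operators jump, behave differently. For any design whose Gram matrix $G$ on the true support is near the identity, the mean number of solutions of the problem restricted to that support is $\exp((\kappa+o(1))\|G-I\|_F^2)$. The constant $\kappa$ is explicit in the degrees of freedom of the thresholding operator. For a normalized $n\times p$ Gaussian design with $T\log^2p=o(n)$, the sparse coordinate-wise minimizer is unique with probability tending to one if and only if $T=o(\sqrt n)$. Beyond this threshold there are $\exp(\Theta(T^2/n))$ of them with high probability.

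## 1 Introduction

In this paper we determine how many sparse coordinate-wise minimizers a nonconvex penalized least squares problem typically has. The model is
$$y=\Psi x^\dagger ,$$
where $\Psi\in\mathbb R^{n\times p}$ has unit columns $\psi_i$, and $x^\dagger$ has support $\mathcal A^\dagger$ of size $T$. The signal is estimated through the functional
$$J(x)=\tfrac12\|\Psi x-y\|^2+\sum_{i=1}^p\rho(x_i).$$

Huang, Jiao, Jin, Liu, Lu and Yang [6] treat five penalties $\rho$ in one framework: $\ell^0$, bridge, capped-$\ell^1$, SCAD and MCP. With the thresholding operator $S(v)=\arg\min_t\{\frac12(t-v)^2+\rho(t)\}$, they show [6, Lemma 3.4] that $x$ minimizes $J$ along every coordinate if and only if
$$x_i\in S(x_i+d_i)\quad\text{for all }i,\qquad d=\Psi^t(y-\Psi x).\tag{1}$$
Their algorithm aims to solve (1) along a decreasing sequence of regularization parameters, in nearly the same way for all five penalties.

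This raises a question: at a given point of the path, does (1) single out one sparse vector, and if not, how many does it admit? The answer splits the five penalties into two groups.

### 1.1 Literature overview on the multiplicity of sparse solutions

First, SCAD and MCP have continuous thresholding operators, a property advocated by Fan and Li [5]. Sparse stationary points are then unique once the sparse eigenvalues of the design exceed the concavity of the penalty; see Zhang and Zhang [16] and also Loh and Wainwright [7]. For Gaussian designs this allows $T$ of order $n/\log p$.

Second, this convexity argument is unavailable when $S$ jumps. Nikolova [8] described the local minimizers of the $\ell^0$ problem, which need not satisfy (1). The results closest to ours are those of Olsson et al. [9] and Carlsson, Gerosa and Olsson [2] on a relaxation of the $\ell^0$ problem. They prove uniqueness when no entry of $x+d$ lies in a band around the threshold, whose width is set by the lower isometry constant. For a Gaussian design and amplitudes with a density, one can expect this band to be empty only for $T$ below about $n^{1/3}$. Cartis and Thompson [3] rule out spurious fixed points of iterative hard thresholding under a cardinality constraint, where the true signal is itself a fixed point.

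Third, configurations stable under single flips have long been counted in spin glasses; see Tanaka and Edwards [12] and the rigorous mean count of Addario-Berry et al. [1]. We are not aware of a corresponding count for (1).

### 1.2 Contributions

Our contributions are threefold.

First, we find the exact exponential rate of the mean number of solutions on the true support, for any nearly orthogonal design (Theorem 3.1). It is governed by the Frobenius norm of the correlations rather than by an isometry constant.

Second, we show that the number of solutions is exponentially large with high probability, and we find the order of the largest distance between two of them (Theorems 3.2 and 3.3).

Third, for Gaussian designs we count all sparse solutions, including those with false positives. The threshold for uniqueness is $T\asymp\sqrt n$, with no logarithmic factor (Theorem 4.1).

Two ideas are borrowed. The Frobenius norm enters through a Gaussian change of variables, as in Ramer's theorem [10]. Producing many near-optimal states by randomly perturbing an optimizer is familiar from work on multiple valleys [4]. Here the perturbation is designed so that the resulting states solve (1) exactly.

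### 1.3 Organization of the paper

Section 2 fixes the setting. Section 3 treats the problem restricted to the true support, and Section 4 the full problem. The longer proofs are in the appendix.

## 2 Problem formulation

The amplitudes $z=x^\dagger_{\mathcal A^\dagger}$ are distributed as $\mathcal N(0,I_T)$, and the penalty parameters $\lambda,\tau$ are fixed. This describes an intermediate point of the path, where a positive fraction of the true variables has been selected.

We write $g$ for a standard Gaussian vector in $\mathbb R^T$, $\gamma$ for its density, and $\gamma_1$ for the density of $g_1$. Scalar functions act entrywise on vectors. Unless stated otherwise, positive constants $c,C$ depend only on the penalty and may change from line to line. The restricted isometry constant of order $k$ is $\delta_k$.

### 2.1 Thresholding operators

We call the following three penalties the *jump penalties*. For the bridge, $t^*=(2\lambda(1-\tau))^{1/(2-\tau)}$.

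| penalty | $\rho(t)$ | $T^*$ | jump location $\theta$ | jump height $\nu$ |
|---|---|---|---|---|
| $\ell^0$ | $\lambda\mathbf 1\{t\ne0\}$ | $\sqrt{2\lambda}$ | $T^*$ | $T^*$ |
| bridge, $0<\tau<1$ | $\lambda\lvert t\rvert^\tau$ | $t^*+\rho'(t^*)$ | $T^*$ | $t^*$ |
| capped-$\ell^1$, $\tau>\frac12$ | $\lambda\min(\lvert t\rvert,\lambda\tau)$ | $\lambda$ | $\lambda(\tau+\frac12)$ | $\lambda$ |

By [6, Proposition 3.1], $S$ is odd, and $S(v)=\operatorname{sgn}(v)(|v|-T^*)_+$ for $|v|<\theta$. For $v>\theta$ we have $S(v)=v$, except for the bridge, where $S(v)$ is the root $t>t^*$ of $t+\rho'(t)=v$. At $\pm\theta$, $S$ takes both one-sided limits.

Put $\phi(v)=v-S(v)$. For the bridge, $-\tau/2\le\rho''<0$ on $[t^*,\infty)$. Hence in all three cases
$$|\phi|\le T^*,\qquad \phi=\phi_c-\nu\varsigma\ \text{ off }\pm\theta,\qquad \varsigma(v)=\operatorname{sgn}(v)\mathbf 1\{|v|>\theta\},\tag{2}$$
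where $\phi_c$ is odd, bounded and $1$-Lipschitz. With $S'$ the almost everywhere derivative, define
$$\alpha=\mathbb E\,S'(g_1),\qquad \beta=\mathbb E[g_1S(g_1)]=\alpha+2\nu\gamma_1(\theta),\qquad \kappa=\tfrac12(\beta^2-\alpha^2)>0 .$$
Thus $\beta$ is the degrees of freedom of $S$, and $\beta-\alpha$ is the part due to the jumps. For hard thresholding, this part is Tibshirani's search degrees of freedom [13].

For SCAD and MCP we set $T^*=\lambda$. We need only that $|v-S(v)|\le T^*$, that $S=0$ on $[-T^*,T^*]$, and that $\rho(t)+\mu t^2/2$ is convex for some $\mu<1$.

### 2.2 The reduced system

Let
$$G=\Psi_{\mathcal A^\dagger}^t\Psi_{\mathcal A^\dagger},\qquad K=G-I,\qquad W=G^{-1}-I,\qquad \Phi=\|K\|_F^2 .$$
Let $\delta\in(0,\frac14]$ be an upper bound for $\|K\|$, and put $N=T\delta^2$, so that $\Phi\le N$. The matrix $K$ has zero diagonal, $\|W\|\le2\delta$, and $W=-K+K^2G^{-1}$.

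The *reduced system* is (1) for the design $\Psi_{\mathcal A^\dagger}$:
$$x_k\in S(s_k),\qquad s=x+d,\qquad d=G(z-x),\qquad x\in\mathbb R^T.\tag{3}$$
Let $Z_0$ be its number of solutions. The reduced functional has a global minimizer, so $Z_0\ge1$.

For a jump penalty, we identify a solution with its vector $s$. Its *label* is $\sigma\in\{0,1\}^T$, where $\sigma_k=\mathbf 1\{|s_k|>\theta\}$. For $\ell^0$ and the bridge, the label is the indicator of the support.

For a piecewise Lipschitz function $f$, let $f'(s)$ denote the diagonal matrix of derivatives, and set
$$L_f(s)=-s^tWf(s)-\tfrac12\|Wf(s)\|^2+\log\det(I+Wf'(s)).$$

**Lemma 2.1.** *For a jump penalty, almost surely no solution of (3) has an entry $s_k=\pm\theta$. For every Borel set $\mathcal E\subset\mathbb R^T$,*
$$\mathbb E\,\#\{\text{solutions }s\in\mathcal E\}=\mathbb E\big[e^{L_\phi(g)}\mathbf 1_{\mathcal E}(g)\big].$$

*Proof.* System (3) says that $z=F(s)$, where $F(s)=s+W\phi(s)$. The hyperplanes $s_k=\pm\theta$ cut $\mathbb R^T$ into $3^T$ boxes. On each box, $F$ is the identity plus a contraction, and it extends to a Lipschitz map on the closure. The boundaries of the boxes therefore have null images. On each box, the change of variables formula gives the integrand $\gamma(F(s))\det(I+W\phi'(s))=e^{L_\phi(s)}\gamma(s)$. ∎

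## 3 Solutions on the true support

In this section the design is deterministic and $\rho$ is a jump penalty.

### 3.1 The mean number of solutions

**Theorem 3.1.** *For every $\epsilon>0$ there is $\delta_0>0$, depending only on $\epsilon$ and the penalty, such that $\|K\|\le\delta_0$ implies*
$$e^{(\kappa-\epsilon)\Phi}\le\mathbb E Z_0\le e^{(\kappa+\epsilon)\Phi}.$$

The proof is in Appendix A.1. It compares $S$ with a continuous operator, for which there is exactly one solution. To leading order, the only effect of the smoothing is to replace $\alpha$ by $\beta$.

**Remark 3.1.** The two terms of $\kappa=\alpha(\beta-\alpha)+\frac12(\beta-\alpha)^2$ can be seen informally for the $\ell^0$ penalty with two columns of small correlation $r$, so that $\Phi=2r^2$. If one variable is active, the other may be either active or inactive when its amplitude has modulus between $\theta$ and $\theta/(1-r^2)$. This contributes probability about $2\alpha(\beta-\alpha)r^2$. The two variables can also switch together, on four regions of area about $r^2\theta^2$ near $(\pm\theta,\pm\theta)$. This contributes about $(\beta-\alpha)^2r^2$.

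**Remark 3.2.** By the Welch bound [15], the average of $\Phi$ over all supports of size $T$ is at least $T(T-1)(p-n)/(n(p-1))$. Suppose that $T\to\infty$, $p/n\to\infty$ and $\delta_T\to0$. For a uniformly random support, Theorem 3.1 and Jensen's inequality give $\mathbb EZ_0\ge\exp((\kappa-o(1))T^2/n)$. So no such design has a smaller exponent than the Gaussian one.

### 3.2 The typical number of solutions

A large mean could be caused by rare signals. To exclude this, we first show that all solutions are close to each other. Let $D$ be the largest Hamming distance between the labels of two solutions of (3).

**Theorem 3.2.** *There are constants $\delta_0>0$ and $C_1\ge1$ such that, for $\delta\le\delta_0$,*
$$\mathbb P(D\ge m)\le e^{-m}\qquad\text{for all }m\ge C_1N .$$

Of order $T\delta$ amplitudes lie within $\delta$ of a jump, yet two solutions disagree in only $O(T\delta^2)$ places. The proof is in Appendix A.2.

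**Theorem 3.3.** *Let $b>0$. There are positive constants $\delta_0,c,C$, depending only on $b$ and the penalty, with the following property. If $\delta\le\delta_0$ and $\Phi\ge bN$, then*
$$\mathbb P(\log Z_0\ge cN\ \text{and}\ D\ge cN)\ge1-Ce^{-cN},\qquad \mathbb P(Z_0\ge2)\ge c\min(1,N^2).$$

The proof is in Appendix A.3. Together, the three theorems show that $\log Z_0$ and $D$ are both of exact order $\Phi$ with high probability when $\Phi\asymp T\delta^2$ is large.

**Remark 3.3.** The convergence theorem of [6] is proved under [6, Assumption 4.1], which forces $T\delta_{T+1}^2\le1/4$. It therefore concerns a regime in which $\mathbb EZ_0$ stays bounded.

## 4 Sparse solutions of the full system

Fix a sparsity cap $\bar T$ with $T\le\bar T\le p$. Let $Z$ be the number of solutions of (1) with at most $\bar T$ nonzero entries. Let $Z_1$ count those among them whose support is not contained in $\mathcal A^\dagger$. The next result, proved in Appendix A.4, shows that false positives do not raise the exponent.

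**Proposition 4.1.** *Consider a jump penalty and a fixed design with $p\ge2$. For every $t\in(0,\frac14)$ there is $c_t>0$ such that $\delta_{2\bar T}\le\frac14$ and $\delta_{2T}^2\log p\le c_t$ imply*
$$\mathbb EZ_1\le p^{-1}e^{Ct\Phi}\,\mathbb EZ_0 .$$

Now we can state the result for Gaussian designs.

**Theorem 4.1.** *Let the columns of $\Psi$ be independent, uniform on the unit sphere, and independent of $z$. Suppose that, as $n\to\infty$,*
$$T\to\infty,\qquad T\log^2p=o(n),\qquad \bar T\log p=o(n).$$
*Then the following hold for the $\ell^0$, bridge and capped-$\ell^1$ penalties.*

*(i) $\log\mathbb E[Z\mid\Psi]=\kappa T^2/n+o_{\mathbb P}(1+T^2/n)$.*

*(ii) $\mathbb P(Z=1)\to1$ if and only if $T^2/n\to0$.*

*(iii) If $T^2/n\to\infty$, then for every $\epsilon>0$,*
$$\mathbb P\big(cT^2/n\le\log Z\le(\kappa+\epsilon)T^2/n\big)\to1 .$$

*For SCAD and MCP, $\mathbb P(Z=1)\to1$ throughout this range.*

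The last assertion is the known convexity phenomenon [16], included for comparison.

*Proof.* Put $\delta=C_0\sqrt{T/n}$ with a large absolute constant $C_0$. By [14, Theorems 5.58 and 5.65], with probability tending to one, $\|K\|\le\delta$ and $\delta_{2k}^2\le Ck\log p/n$ for $k=T,\bar T$. The variables $K_{ij}^2$, $i<j$, are pairwise independent, with mean $1/n$ and variance at most $2/n^2$. Hence $n\Phi/T^2\to1$ in probability. So Theorem 3.1, Theorem 3.3 with $b=1/(2C_0^2)$, and Proposition 4.1 with any fixed $t$ all apply.

Let $x$ solve (3), with residual $r=\Psi_{\mathcal A^\dagger}(z-x)$. Its extension by zero solves (1) unless $|\psi_j^tr|>T^*$ for some $j\notin\mathcal A^\dagger$. Let $Z_2$ count the solutions lost in this way, so that $Z=Z_0-Z_2+Z_1$.

We have $\|r\|^2=d^tG^{-1}d\le2T(T^*)^2$, and the columns outside $\mathcal A^\dagger$ are independent of the reduced system. The spherical tail bound gives
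$$\mathbb E[Z_2\mid\Psi_{\mathcal A^\dagger},z]\le2pe^{-n/(4T)}Z_0=o(1)Z_0 .$$
By Markov's inequality, both $Z_2/Z_0$ and $\mathbb E[Z_2\mid\Psi]/\mathbb E[Z_0\mid\Psi]$ tend to zero in probability.

Assertion (i) now follows from Theorem 3.1 and Proposition 4.1, since $t$ is arbitrary. Assertion (iii) follows from (i), Markov's inequality and Theorem 3.3.

For (ii), suppose that $T^2/n\to0$. Then $\mathbb E[Z_0\mid\Psi]\to1$ and $\mathbb E[Z_1\mid\Psi]\to0$ in probability. As $Z_0\ge1$, we get $(Z_0,Z_1,Z_2)=(1,0,0)$ with probability tending to one. If instead $T^2/n$ is bounded away from zero along a subsequence, so is $\mathbb P(Z_0\ge2)$, by Theorem 3.3. Since $Z>Z_0/2$ with probability tending to one, $\mathbb P(Z\ge2)$ does not tend to zero.

For SCAD and MCP, the bound on $Z_2$ still holds and gives existence. Two solutions of (1) satisfy
$$-\|\Psi(x-x')\|^2=(d-d')^t(x-x')\ge-\mu\|x-x'\|^2 .$$
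If both are $\bar T$-sparse and $\delta_{2\bar T}<1-\mu$, they coincide. ∎

**Remark 4.1.** For the jump penalties, every solution counted by $Z$ is a local minimizer of $J$ once $\delta_{\bar T}\le\frac14$. This follows from [6, Theorem 3.1]. The eigenvalue condition for the bridge holds because $\frac34>\frac\tau2$, and the capped-$\ell^1$ operator never takes the values $\pm\lambda\tau$. Testing local minimality therefore removes none of them.

## 5 Conclusions

The five penalties share one optimality system, but its sparse solution set depends on whether the thresholding operator jumps. For Gaussian designs, a jump lowers the range of uniqueness from $T$ nearly linear in $n$ to $T=o(\sqrt n)$. Beyond that range, the mean number of solutions has exponent $\big((T\beta)^2-(T\alpha)^2\big)/(2n)$, and the typical number has an exponent of the same order.

Several questions remain. We have not shown that $(n/T^2)\log Z$ converges, and its limit may be smaller than $\kappa$. Noisy data and non-Gaussian amplitudes are not treated. It would also be of interest to know which of the many solutions a continuation method selects.

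## References

1. L. Addario-Berry, L. Devroye, G. Lugosi and R. I. Oliveira. Local optima of the Sherrington–Kirkpatrick Hamiltonian. *J. Math. Phys.* 60, 2019.
2. M. Carlsson, D. Gerosa and C. Olsson. An unbiased approach to compressed sensing. *Inverse Problems* 36, 2020. arXiv:1806.05283.
3. C. Cartis and A. Thompson. A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing. *IEEE Trans. Inform. Theory* 61, 2015.
4. S. Chatterjee. *Superconcentration and Related Topics.* Springer, 2014.
5. J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 2001.
6. J. Huang, Y. Jiao, B. Jin, J. Liu, X. Lu and C. Yang. A unified primal dual active set algorithm for nonconvex sparse recovery. *Statist. Sci.* 36, 2021. arXiv:1310.1147.
7. P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45, 2017.
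8. M. Nikolova. Description of the minimizers of least squares regularized with $\ell_0$-norm. Uniqueness of the global minimizer. *SIAM J. Imaging Sci.* 6, 2013.
9. C. Olsson, M. Carlsson, F. Andersson and V. Larsson. Non-convex rank/sparsity regularization and local minima. arXiv:1703.07171, 2017.
10. R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.
11. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.
12. F. Tanaka and S. F. Edwards. Analytic theory of the ground state properties of a spin glass. I. *J. Phys. F* 10, 1980.
13. R. J. Tibshirani. Degrees of freedom and model search. *Statist. Sinica* 25, 2015.
14. R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
15. L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 1974.
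16. C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* 27, 2012.

## A Appendix

### A.1 Proof of Theorem 3.1

We use two standard tools. The first is Hölder's inequality: for $0<t<\frac12$,
$$\mathbb Ee^{X+tY}\le(\mathbb Ee^{X})^{1-2t}(\mathbb Ee^{2X})^{t}(\mathbb Ee^{Y})^{t}.\tag{4}$$
The second concerns quadratic forms.

**Lemma A.1.** *Let $f_1(g_1)$ and $f_2(g_1)$ be centered, with sub-Gaussian norms $a_1,a_2$. Let $A$ be symmetric and $Q=f_1(g)^tAf_2(g)$. If $a_1a_2\|A\|\le c$, then*
$$\log\mathbb Ee^{Q-\mathbb EQ}\le Ca_1^2a_2^2\|A\|_F^2,$$
*where $c,C$ are absolute constants.*

*Proof.* For $f_1=f_2$ this is the moment generating function form of the Hanson–Wright inequality; see the proof of [11, Theorem 1.1]. In general, rescale so that $a_1=a_2$, polarize, and apply the Cauchy–Schwarz inequality. ∎

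Define $\phi_\epsilon=\phi_c-\nu\varsigma_\epsilon$, where $\varsigma_\epsilon$ is obtained from $\varsigma$ by linear interpolation on $\theta\le|v|\le\theta+\epsilon$. For $f=\phi$ or $\phi_\epsilon$, put
$$\alpha_f=1-\mathbb Ef'(g_1),\qquad\beta_f=1-\mathbb E[g_1f(g_1)],\qquad\mu_f=\beta_f-\tfrac12\big(1+\mathbb Ef(g_1)^2+\alpha_f^2\big).$$
Let $Q_f$ be $-g^tWf(g)$ minus its mean.

**Lemma A.2.** *We have $L_f(g)=\mu_f\Phi+Q_f+R_f$, where for each $q\in\mathbb R$,*
$$\log\mathbb Ee^{qR_f}\le C_{q,f}\,\delta\Phi\qquad\text{whenever }\delta\le c_{q,f}.$$
*Consequently $\mathbb Ee^{2L_f(g)}\le e^{C\Phi}$ for $\delta\le c_f$, with $C$ independent of $\epsilon$.*

*Proof.* Let $\Lambda=I-f'(g)$. Then $I+Wf'(g)=(I+K)^{-1}(I+K\Lambda)$. For $\|A\|\le\frac12$,
$$\log\det(I+A)=\operatorname{tr}A-\tfrac12\operatorname{tr}A^2+O(\|A\|\|A\|_F^2).$$
Since $K$ has zero diagonal, it follows that, uniformly in $g$,
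$$L_f(g)=-g^tWf(g)-\tfrac12f(g)^tW^2f(g)+\tfrac12\Phi-\tfrac12\sum_{i\ne j}K_{ij}^2\Lambda_{ii}\Lambda_{jj}+O_f(\delta\Phi).$$
Both $\operatorname{tr}W$ and $\operatorname{tr}W^2$ equal $(1+O(\delta))\Phi$. As $f$ is odd, the means of the four explicit terms add up to $\mu_f\Phi+O_f(\delta\Phi)$.

It remains to bound the fluctuations of the second and fourth terms. The matrices $W^2$ and $B=(K_{ij}^2)$ have operator norm at most $C\delta^2$ and squared Frobenius norm at most $C\delta^2\Phi$. The row sums of $B$ are at most $\delta^2$, so also $\|B\mathbf 1\|^2\le\delta^2\Phi$. After centering the $\Lambda_{ii}$, the fluctuations consist of two quadratic forms, covered by Lemma A.1, and one linear form, covered by Hoeffding's lemma. Hölder's inequality combines the three bounds.

The last claim follows from Lemma A.1 applied to $Q_f$, because $\|W\|_F^2\le C\Phi$ and $f$ is bounded uniformly in $\epsilon$. ∎

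*Proof of Theorem 3.1.* Let $f=\phi_\epsilon$. This function is Lipschitz, which has two consequences. Gaussian integration by parts gives $\alpha_f=\beta_f$. For small $\delta$, the map $s\mapsto s+Wf(s)$ is a bi-Lipschitz bijection of $\mathbb R^T$, so $\mathbb Ee^{L_f(g)}=1$.

As $\epsilon\to0$, we have $\beta_f\to\beta$ and $\mathbb Ef(g_1)^2\to\mathbb E\phi(g_1)^2$. Hence $\mu_\phi-\mu_f\to\frac12(\beta^2-\alpha^2)=\kappa$. Moreover, $\phi-f$ is uniformly bounded and supported on a set of vanishing measure, so its sub-Gaussian norm tends to zero. Put
$$U=L_\phi(g)-L_f(g)-\kappa\Phi=(\mu_\phi-\mu_f-\kappa)\Phi+(Q_\phi-Q_f)+R_\phi-R_f .$$
Fix $t\in(0,\frac14)$. By Lemmas A.1 and A.2 and Hölder's inequality, we can choose first $\epsilon$ and then $\delta_0$ so that $\mathbb Ee^{\pm U/t}\le e^{\Phi}$ for $\delta\le\delta_0$.

By Lemma 2.1, $\mathbb EZ_0=\mathbb Ee^{L_\phi(g)}$. Inequality (4) with $X=L_f(g)$ and $Y=U/t$ gives
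$$\log\mathbb EZ_0-\kappa\Phi\le Ct\Phi .$$
With $X=L_\phi(g)-\kappa\Phi$ and $Y=-U/t$, it gives
$$0\le(1-2t)(\log\mathbb EZ_0-\kappa\Phi)+Ct\Phi .$$
Since $t$ is arbitrary, the theorem follows. ∎

### A.2 Proof of Theorem 3.2

Let $\Xi_m$ be the set of vectors in $\{0,\pm1,\pm2\}^T$ with exactly $m$ nonzero entries.

**Lemma A.3.** *For every integer $m\ge N$,*
$$\sum_{\xi\in\Xi_m}\ \prod_{k\in\operatorname{supp}\xi}\big(|(K\xi)_k|+\delta^2\big)\le(CN/m)^{m/2}.$$

*Proof.* List the support of $\xi$ in each of its $m!$ orders $(k_1,\dots,k_m)$, with corresponding values $e_1,\dots,e_m$. Fix one of the $4^m$ sequences of values. The $l$-th factor is at most $a_l+b_l$, where
$$a_l=\delta^2+\Big|\sum_{i<l}K_{k_lk_i}e_i\Big|,\qquad b_l=\Big|\sum_{i>l}K_{k_lk_i}e_i\Big| .$$
Given distinct $k_1,\dots,k_{l-1}$, we have $\sum_{k_l}a_l^2\le2T\delta^4+8\delta^2m\le10\delta^2m$. Likewise $\sum_{k_l}b_l^2\le10\delta^2m$, given distinct $k_{l+1},\dots,k_m$.

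Let $\mathcal I\subset\{1,\dots,m\}$. We sum over tuples of distinct indices, starting from $k_m$ in the first case below and from $k_1$ in the second:
$$\sum\prod_{l\in\mathcal I}a_l^2\le(10\delta^2m)^{|\mathcal I|}T^{m-|\mathcal I|},\qquad\sum\prod_{l\notin\mathcal I}b_l^2\le(10\delta^2m)^{m-|\mathcal I|}T^{|\mathcal I|}.$$
By Cauchy–Schwarz, $\sum\prod_{l\in\mathcal I}a_l\prod_{l\notin\mathcal I}b_l\le(10Nm)^{m/2}$. Adding over $\mathcal I$ and the values bounds the original sum by $8^m(10Nm)^{m/2}/m!$. Finally, $m!\ge(m/e)^m$. ∎

*Proof of Theorem 3.2.* Let $s,s'$ be two solutions, and suppose that $\xi=\varsigma(s)-\varsigma(s')$ lies in $\Xi_m$. Their labels then differ in at most $m$ places. From $F(s)=F(s')$ and (2),
$$s-s'=\nu W\xi-W(\phi_c(s)-\phi_c(s')).$$
This first gives $\|s-s'\|\le C\delta\sqrt m$, and then $\|s-s'+\nu K\xi\|\le C\delta^2\sqrt m$.

For $k\in\operatorname{supp}\xi$, the segment from $s_k$ to $s_k'$ meets $\{\pm\theta\}$, so $\big||s_k|-\theta\big|\le|s_k-s_k'|$. Hence
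$$\sum_{k\in\operatorname{supp}\xi}\Big(\big||s_k|-\theta\big|-\nu|(K\xi)_k|\Big)_+\le C\delta^2m.\tag{5}$$
Let $\mathcal E_m$ be the set of all $s$ that satisfy (5) for some $\xi\in\Xi_m$. For $a\ge0$,
$$\mathbb E\exp\Big(-\delta^{-2}\big(\big||g_1|-\theta\big|-a\big)_+\Big)\le2(a+\delta^2).$$
Markov's inequality, a union bound over $\xi$ and Lemma A.3 give $\mathbb P(g\in\mathcal E_m)\le(CN/m)^{m/2}$ for $m\ge N$.

By Lemma 2.1, Cauchy–Schwarz and Lemma A.2, the probability that some solution lies in $\mathcal E_m$ is at most $e^{CN}(CN/m)^{m/4}$. This is at most $e^{-2m}$ for $m\ge C_1N$, if $C_1$ is large. Summing these bounds over the integers from $\lceil m\rceil$ on proves the theorem. ∎

### A.3 Proof of Theorem 3.3

Here constants may also depend on $b$. We attach a convex problem to each label. We then show that the best label still gives a solution after a small random perturbation of the optimal values. Finally, we show that this perturbation gains more than a small set of solutions could provide.

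**Step 1: the labelled problems.** Let $\rho_0(t)=T^*|t|$. Let $\rho_1=\lambda$ for $\ell^0$, and $\rho_1=\lambda^2\tau$ for capped-$\ell^1$. For the bridge, let $\rho_1=\rho$ on $|t|\ge t^*$. On $|t|<t^*$, continue it by the even quadratic with the same value and slope at $t^*$. In all cases $\rho_1$ is $C^1$, with $|\rho_1'|\le T^*$ and $-\frac12\le\rho_1''\le C$ almost everywhere.

For $i=0,1$, let $S_i(v)$ and $e_i(v)$ be the minimizer and the minimum of $\frac12(t-v)^2+\rho_i(t)$. Then $e_i'(v)=v-S_i(v)$ is $1$-Lipschitz and bounded by $T^*$. Put $\Delta=e_0-e_1$. The formulas of Section 2.1 give the following facts.

- $S_0(v)\in S(v)$ for $|v|\le\theta$, and $S_1(v)\in S(v)$ for $|v|\ge\theta$.
- $\Delta$ is even, and $\Delta'=S_1-S_0$ is nonnegative on $[0,\infty)$.
- $\Delta(\theta)=0$ and $\Delta'(\theta)=\nu>0$.

In particular, $\Delta(v)$ has the sign of $|v|-\theta$, and
$$\inf_v\big(|\Delta(v)|+\Delta'(v)^2\big)>0.\tag{6}$$

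For $\sigma\in\{0,1\}^T$, define
$$H(z,\sigma)=\min_x\Big\{\tfrac12(x-z)^tG(x-z)+\sum_k\rho_{\sigma_k}(x_k)\Big\}.$$
The objective is strongly convex. Let $x^\sigma$ be its minimizer, and set $d^\sigma=G(z-x^\sigma)$ and $s^\sigma=x^\sigma+d^\sigma$. Then
$$x_k^\sigma=S_{\sigma_k}(s_k^\sigma),\qquad z=s^\sigma+Wd^\sigma,\qquad\nabla_zH=d^\sigma .$$
The function $\frac12z^tGz-H$ is a supremum of affine functions of $z$. Hence $\|z\|^2-H$ is convex.

Suppose that $\sigma$ and $\sigma'$ differ in $m$ places. We have $|d_k^\sigma-d_k^{\sigma'}|\le|s_k^\sigma-s_k^{\sigma'}|+2T^*|\sigma_k-\sigma_k'|$ and $\|s^\sigma-s^{\sigma'}\|\le2\delta\|d^\sigma-d^{\sigma'}\|$. Thus $\|s^\sigma-s^{\sigma'}\|\le C\delta\sqrt m$, and
$$\|d^\sigma-d^{\sigma'}\|_1\le C(m+\delta\sqrt{Tm})\le C(m+N).\tag{7}$$

**Step 2: a perturbation that preserves (3).** Let $P=(K_{kj}^2/\delta^2)$. This matrix is symmetric and nonnegative, with zero diagonal. Its row sums are at most $1$, and its entries sum to $\Phi/\delta^2\ge bT$. Define $u_k(\sigma)=\sigma_k(P\sigma)_k\in[0,1]$. For labels that differ in $m$ places,
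$$\|u(\sigma)-u(\sigma')\|^2\le\|u(\sigma)-u(\sigma')\|_1\le2m.\tag{8}$$
For $\omega\in\mathbb R^T$, put
$$V(z,\omega)=\max_\sigma\{\omega^tu(\sigma)-H(z,\sigma)\}.$$

**Lemma A.4.** *There is $c_1>0$ such that the following holds with $w=c_1\delta^2$. If $\|\omega\|_\infty\le2w$ and $\sigma$ attains $V(z,\omega)$, then $x^\sigma$ solves (3). For $z$ outside the null set of Lemma 2.1, its label is $\sigma$.*

*Proof.* Write $s=s^\sigma$. It suffices to exclude an index $k$ with $\sigma_k=0$ and $|s_k|>\theta$, or with $\sigma_k=1$ and $|s_k|<\theta$. Given such an index, flip $\sigma_k$, and put $q=\sum_jK_{kj}^2\sigma_j\le1$. The flip changes $\omega^tu$ by at most $4w(P\sigma)_k=4c_1q$.

Replace $x_k^\sigma$ by $S_{1-\sigma_k}(s_k)$. Together with the flip, this lowers the objective by $|\Delta(s_k)|>0$, and it moves the coordinate by $\pm\Delta'(s_k)$.

Now consider the coordinates $j\neq k$ with $\sigma_j=1$. In these coordinates the objective has a $C$-Lipschitz gradient. That gradient was zero before the move, and now has entries $\pm K_{jk}\Delta'(s_k)$. A gradient step therefore lowers the objective by a further $c\,\Delta'(s_k)^2q$.

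Maximality of $\sigma$ yields $|\Delta(s_k)|+c\,\Delta'(s_k)^2q\le4c_1q$. This forces $q>0$, and then $|\Delta(s_k)|+c\,\Delta'(s_k)^2\le4c_1$. For small $c_1$, this contradicts (6). ∎

The function $V$ is Lipschitz, and $V+\|z\|^2$ is jointly convex. Almost everywhere, $\nabla_zV=-d^\sigma$ and $\nabla_\omega V=u(\sigma)$, where $\sigma$ is a maximizer. We abbreviate these gradients to $-d$ and $u$.

Let $\omega$ be uniform on $[-w,w]^T$, and define the normalized gain
$$M(z)=w^{-1}\big(\mathbb E_\omega V(z,2\omega)-V(z,0)\big)\ge0 .$$
By Lemma A.4, $wM\le2\,\mathbb E_\omega\max_\sigma\omega^t(u(\sigma)-u(\hat\sigma))$. Here $\sigma$ ranges over the labels of solutions, and $\hat\sigma$ is any fixed one of them. Using (8) and the sub-Gaussian maximal inequality, we obtain
$$M\le4D,\qquad M\le4\sqrt{D\log Z_0}.\tag{9}$$
Also, almost everywhere,
$$\|\nabla M\|_1\le C(D+N)/w,\qquad\mathbb E_\omega[\omega^tu]\le wM.\tag{10}$$
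The first bound follows from (7) and Lemma A.4. The second follows from $\omega^tu\le V(z,2\omega)-V(z,\omega)$ and $\mathbb E_\omega V(z,\omega)\ge V(z,0)$.

**Step 3: a lower bound on the gain.** Let $\chi(v)=(1-|v-\theta|/\theta)_+$ and $\tilde\chi(v)=v\chi(v)-\chi'(v)$. Define
$$Y(z)=\mathbb E_\omega\sum_k(1-\omega_k^2/w^2)\,\tilde\chi(z_k)\,u_k,$$
so that $|Y|\le CT$.

**Lemma A.5.** *Let $0<a\le1$, $\eta\ge0$ and $h=e^{-\eta M}$. Then*
$$\mathbb E[hM]\ge aw\,\mathbb E[hY]-Ca^2N\,\mathbb Eh-C\eta\,\mathbb E[h(D+N)].$$

*Proof.* Fix $k$, and fix all variables other than $(z_k,\omega_k)$. By convexity of $V+\|z\|^2$, we have $(a\partial_{z_k}-\partial_{\omega_k})^2V\ge-2a^2$ in the sense of distributions. Test this against
$$\zeta=h(z)\gamma(z)\chi(z_k)(1-\omega_k^2/w^2)_+ ,$$
which is nonnegative, Lipschitz and compactly supported in these two variables. One integration by parts in each term gives
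$$-2a\int u_k\,\partial_{z_k}\zeta\le a^2\int(2\zeta+d_k\,\partial_{z_k}\zeta)-\int u_k\,\partial_{\omega_k}\zeta .$$
Here $|d_k|\le T^*$, $0\le u_k\le1$, and
$$-\partial_{z_k}\zeta=h\gamma\,(1-\omega_k^2/w^2)_+\big(\tilde\chi(z_k)+\eta\chi(z_k)\partial_kM\big).$$

Integrate over the remaining variables, using the uniform probability measure for $\omega$. The last term of the inequality becomes $2w^{-2}\mathbb E[h\chi(z_k)\omega_ku_k]$. Since $u_k=\partial_{\omega_k}V$ is nondecreasing in $\omega_k$, we have $\mathbb E_\omega[\omega_ku_k]\ge0$. So this term can only increase when $\chi(z_k)$ is replaced by $1$. Summing over $k$,
$$2a\,\mathbb E[hY]\le Ca^2T\,\mathbb Eh+C\eta\,\mathbb E[h\|\nabla M\|_1]+2w^{-2}\,\mathbb E[h\,\omega^tu].$$
Multiply by $w/2$, and use (10) and $wT=c_1N$. ∎

*Proof of Theorem 3.3.* We first bound $Y$ from below. Let $\sigma^0_k=\mathbf 1\{|z_k|>\theta\}$, and let $T_1$ be the number of indices with $\big||z_k|-\theta\big|\le\sqrt\delta$. Every solution satisfies $\|s-z\|\le C\delta\sqrt T$. Its label therefore differs from $\sigma^0$ in at most $T_1+C\delta T$ places. By (8),
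$$Y\ge\underline Y:=\tfrac23\sum_{k,j}P_{kj}\,\tilde\chi(z_k)\,\sigma^0_k\sigma^0_j-C(T_1+\delta T).$$
Since $\tilde\chi\gamma_1=-(\chi\gamma_1)'$, we have $\mathbb E[\tilde\chi(z_k)\sigma_k^0]=\gamma_1(\theta)$. Thus, for small $\delta$ and some $c_2>0$,
$$\mathbb E\underline Y\ge\tfrac23\gamma_1(\theta)\,\mathbb P(|g_1|>\theta)\,bT-C\sqrt\delta\,T\ge2c_2T .$$
Changing one $z_k$ changes $\underline Y$ by at most $C$. The bounded differences inequality gives $\mathbb P(Y<c_2T)\le e^{-cT}$, which is at most $e^{-N}$ for small $\delta$.

Lemma A.5 with $\eta=0$ and small $a$ gives $\mathbb EM\ge cN$. By (9), $\mathbb ED\ge cN$. Theorem 3.2 gives $\mathbb ED^2\le C(1+N^2)$. Hence
$$\mathbb P(Z_0\ge2)\ge\mathbb P(D\ge1)\ge\frac{(\mathbb ED)^2}{\mathbb ED^2}\ge c\min(1,N^2),$$
which is the second assertion.

For the first assertion we may assume $N\ge1$, by enlarging $C$. Let $\Omega=\{Y\ge c_2T,\ D\le C_1N\}$. By the above and Theorem 3.2, $\mathbb P(\Omega^c)\le2e^{-N}$ and $\mathbb E[D\mathbf 1_{\Omega^c}]\le CNe^{-N}$. Since $h\le1$, Lemma A.5 gives, for $\eta\le1$,
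$$\mathbb E[hM]\ge(ac_1c_2-Ca^2-C\eta)N\,\mathbb Eh-CNe^{-N}.$$
Choose $a$ so that $ac_1c_2-Ca^2=:3c_3>0$. Then choose $\eta\in(0,1]$ with $C\eta\le c_3$ and $\eta c_3\le\frac12$. We obtain
$$\mathbb E\big[(M-2c_3N)e^{-\eta M}\big]\ge-CNe^{-N}.$$
The integrand is at most $-c_3Ne^{-\eta c_3N}$ when $M\le c_3N$, and it is always at most $\eta^{-1}e^{-2\eta c_3N}$. Therefore
$$\mathbb P(M\le c_3N)\le Ce^{-\eta c_3N}.$$
On $\Omega\cap\{M>c_3N\}$, the bounds (9) give $D\ge c_3N/4$ and $\log Z_0\ge c_3^2N/(16C_1)$. ∎

### A.4 Proof of Proposition 4.1

Take $\delta=\sqrt{c_t/\log p}\ge\delta_{2T}$, with $c_t$ small. Let $x$ be counted by $Z_1$. Put $\mathcal B=\operatorname{supp}x\setminus\mathcal A^\dagger$, $m=|\mathcal B|\ge1$, $\mathcal U=\mathcal A^\dagger\cup\mathcal B$ and $\widetilde W=(\Psi_{\mathcal U}^t\Psi_{\mathcal U})^{-1}-I$. Then
$$x^\dagger_{\mathcal U}=(x+d)_{\mathcal U}+\widetilde Wd_{\mathcal U}.$$
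We have $\|d\|_\infty\le T^*\le|x_j+d_j|$ for $j\in\mathcal B$, and $\|\widetilde W\|\le\frac13$. The rows in $\mathcal B$ give $m\le(T+m)/9$. So $m\le T$, and hence $\|\widetilde W\|\le2\delta$.

Write $s$ and $\hat s$ for the parts of $x+d$ on $\mathcal A^\dagger$ and $\mathcal B$, and partition $\widetilde W$ accordingly. By (2), $d_{\mathcal B}=\phi_c(\hat s)-\nu e$ for some $e\in\{0,\pm1\}^{\mathcal B}$. System (1) yields
$$\hat s+\widetilde W_{22}d_{\mathcal B}=-\widetilde W_{21}\phi(s),\qquad z=F(s)+v,\qquad v=G^{-1}\Psi_{\mathcal A^\dagger}^t\Psi_{\mathcal B}x_{\mathcal B}.\tag{11}$$

Fix $\mathcal B$ and $e$. By the contraction principle, the first equation determines $\hat s$, and hence $x_{\mathcal B}$ and $v$, as functions of $\phi(s)$. On each box, $v$ is $C\delta^2$-Lipschitz in $s$, and its derivative has rank at most $m$. The Jacobian of $F+v$ is therefore at most $2^m$ times that of $F$. As in Lemma 2.1, the boundaries of the boxes can be ignored.

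Let $\Pi$ be the orthogonal projection onto the sum of the ranges of $\widetilde W_{12}$ and $G^{-1}\Psi_{\mathcal A^\dagger}^t\Psi_{\mathcal B}$. Its rank is at most $2m$. Put
$$X(s)=\|\Pi s\|^2+\|\Pi\phi(s)\|^2+\|\Pi W\phi(s)\|^2 .$$
By Lemma A.1 and Hölder's inequality, $\mathbb Ee^{2c_4X(g)}\le e^{Cm}$ for some $c_4>0$.

At a solution, $\|d_{\mathcal B}\|\le T^*\sqrt m\le\|\hat s\|$. So (11) gives $\|\hat s\|\le4\delta\|\Pi\phi(s)\|$ and $\|v\|\le C\delta^2\|\Pi\phi(s)\|$. Consequently
$$X(s)\ge cm/\delta^2,\qquad\gamma(F(s)+v)\le\gamma(F(s))\,e^{\|\Pi F(s)\|\|v\|}\le\gamma(F(s))\,e^{C\delta^2X(s)}.$$
For small $c_t$ we have $C\delta^2\le c_4t$, and the last exponential is then at most $e^{2c_4tX(s)-ctm/\delta^2}$.

By the change of variables formula, the mean number of solutions with the given $(\mathcal B,e)$ is at most
$$2^me^{-ctm/\delta^2}\,\mathbb Ee^{L_\phi(g)+2c_4tX(g)}\le\big(Ce^{-ct/\delta^2}\big)^me^{Ct\Phi}\,\mathbb EZ_0 .$$
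The inequality uses (4), Lemma A.2 and $\mathbb EZ_0\ge1$. There are at most $(3p)^m$ pairs $(\mathcal B,e)$ with $|\mathcal B|=m$. Since $e^{-ct/\delta^2}=p^{-ct/c_t}$, the sum over $m\ge1$ is at most $p^{-1}e^{Ct\Phi}\,\mathbb EZ_0$ once $c_t$ is small enough. ∎
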